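# On the Sharp Residual Rates of Two Projection Methods for a Fixed Monotone Linear Variational Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract** Chen, Fu, He and Yuan proved that, for two projection methods applied to a solvable monotone linear variational inequality over a closed convex set, the smallest squared residual in the first $t$ iterations is $o(1/t)$. We determine, for every matrix, how far this estimate can be improved when the problem is fixed and $t\to\infty$. The best rate valid for all problems with a given matrix is linear, $o(1/t^2)$ or $o(1/t)$. It is $o(1/t)$ exactly when the dimension is at least four and the bilinear form of the matrix vanishes on a plane not contained in the kernel of the matrix. In particular, every problem with at most three variables has the rate $o(1/t^2)$. Both sublinear rates are sharp: any prescribed sequence of that order is exceeded by a single problem with a compact feasible set, on a set of iterations of upper density one.

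**Keywords** Linear variational inequality · Projection methods · Convergence rate · Lower bound · Baire category

**Mathematics Subject Classification** 90C33 · 90C25 · 65K15

## 1 Introduction

Monotone linear variational inequalities (LVI) include convex quadratic programs, bilinear games and monotone linear complementarity problems; see [1]. The projection methods of He [2,3] and of Solodov and Tseng [4] solve them without a line search or a Lipschitz constant, and converge linearly under an error bound. Chen, Fu, He and Yuan [5] studied two such methods over an arbitrary closed convex set in $\mathbb R^n$. They bounded the smallest squared residual in the first $t$ iterations by $O(1/t)$, and refined this to $o(1/t)$ for each fixed problem.

We ask whether the last estimate can be improved. The usual lower bounds for related methods do not answer this question. In the bounds of Gu and Yang [6] for the proximal point method and of Golowich et al. [7] for the extragradient method, the problem depends on the number of iterations. The same is true of the recent fixed-dimensional examples for the alternating direction method of multipliers in [8], as Remark 1 there points out. Davis and Yin [9] obtained fixed slow problems for Douglas–Rachford splitting, but in an infinite-dimensional space. Fixed planar problems built from a convex function of one variable were analyzed in [10]. We know of no published example showing that the estimate in [5] is sharp for a fixed LVI in $\mathbb R^n$.

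We answer the question for each positive semi-definite matrix, symmetric or not, assuming only that a solution exists. With at most three variables, the rate always improves to $o(1/t^2)$, although problems depending on $t$ still attain the order $1/t$. With four or more variables, an algebraic condition on the matrix decides whether any improvement is possible. If one is possible, then the rate is at least $o(1/t^2)$. Our lower bounds hold for a single problem, on a set of iterations of upper density one. For skew-symmetric matrices of rank at least four, they hold for a Baire-typical compact convex set on which the affine mapping has no zero.

We take from [5] one inequality for a single iteration, and use it to compare the iterates with continuous curves. Comparisons of this kind are classical for monotone evolution equations; see [11]. The order $1/t^2$ is familiar for proximal minimization [12], and its continuous counterpart goes back to Brézis [13] for subdifferentials and to Baillon and Haddad [14] for angle-bounded operators. Lemma 4.3(a) below belongs to that line of work. Category arguments are standard for convex bodies [15, Sect. 2.7]. The main new steps are a planar winding argument in dimension three and a perturbation of the feasible set that becomes possible in dimension four.

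Section 2 describes the methods and the classification. Section 3 collects preliminaries, and Sect. 4 proves four lemmas. The rate estimates are in Sect. 5, and Sect. 6 concludes.

## 2 Model and Projection Methods

Let $\Omega\subset\mathbb R^n$ be closed and convex, and let $q\in\mathbb R^n$. Let $M\in\mathbb R^{n\times n}$ be such that $D=M+M^T$ is positive semi-definite. With $F(u)=Mu+q$, the problem is to find $u^*\in\Omega$ with

$$\langle u-u^*,F(u^*)\rangle\ge0,\quad\forall u\in\Omega. \tag{1}$$

We always assume that its solution set $\Omega^*$ is nonempty.

Fix $\gamma\in\,]0,2[$ and a symmetric positive definite matrix $G$. We write $\langle x,y\rangle_G=x^TGy$, $\|x\|_G^2=x^TGx$ and $\|x\|_D^2=x^TDx$. The projections onto $\Omega$ in the Euclidean norm and in the $G$-norm are $P_\Omega$ and $P_{[\Omega,G]}$. Given $u^k\in\mathbb R^n$, put

$$\tilde u^k=P_\Omega[u^k-F(u^k)],\qquad e^k=u^k-\tilde u^k,\qquad \tau_k=\frac{\gamma\|e^k\|^2}{\|G^{-1}(I+M^T)e^k\|_G^2}. \tag{2}$$

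The two methods of [5] are

$$\text{(Algorithm-I)}\qquad u^{k+1}=u^k-\tau_kG^{-1}(I+M^T)e^k, \tag{3}$$

$$\text{(Algorithm-II)}\qquad u^{k+1}=P_{[\Omega,G]}\big\{u^k-\tau_kG^{-1}[F(u^k)+M^Te^k]\big\}. \tag{4}$$

Since $\|(I+M^T)e\|\ge\|e\|$ for all $e$, the step sizes satisfy

$$\tau_{\min}:=\frac{\gamma}{\|(I+M)G^{-1}(I+M^T)\|_2}\le\tau_k\le\gamma\|G\|_2=:\tau_{\max}. \tag{5}$$

If $e^k=0$, then $u^k$ is a solution, and we set $u^{k+1}=u^k$ and $\tau_k=\tau_{\max}$. Every statement below applies to either algorithm, with any $G$ and $\gamma$. The quantity we study is

$$m_t=\min_{0\le k\le t}\|e^k\|^2.$$

Corollary 5.1 of [5] states that $m_t=o(1/t)$.

**Definition 2.1** A subspace $V$ is *isotropic* if $\langle Mx,x'\rangle=0$ for all $x,x'\in V$. Lines and planes are subspaces of dimension one and two. The matrix $M$ is

- of *type 1* if $n\ge4$ and some isotropic plane is not contained in $\ker M$;
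- of *type $\infty$* if $n=1$ or $D$ is positive definite;
- of *type 2* otherwise.

For example, every nonzero skew-symmetric matrix with $n\ge4$ is of type 1. Every singular symmetric positive semi-definite matrix with $n\ge2$ is of type 2. We will show that type $\infty$ gives linear convergence, and that $o(t^{-p})$ is the sharp rate for type $p\in\{1,2\}$.

## 3 Preliminaries

Orthogonality is Euclidean unless $G$ is mentioned. We write $s_k=\tau_0+\dots+\tau_{k-1}$.

### 3.1 Some Inequalities

Let $\sigma=1-\gamma/2$. Lemmas 4.1 and 4.2 of [5] state that both algorithms satisfy

$$\tau_k\langle u-\tilde u^k,F(u)\rangle\ge\tfrac12\big(\|u-u^{k+1}\|_G^2-\|u-u^k\|_G^2\big)+\sigma\tau_k\|e^k\|^2,\quad\forall u\in\Omega. \tag{6}$$

When $e^k=0$, this follows from the monotonicity of $F$. The choice $u=\tilde u^k$ gives

$$\|u^{k+1}-\tilde u^k\|_G\le\|e^k\|_G,\qquad\|u^{k+1}-u^k\|_G\le2\|e^k\|_G, \tag{7}$$

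and the choice $u=u^*\in\Omega^*$ gives

$$\|u^{k+1}-u^*\|_G^2\le\|u^k-u^*\|_G^2-2\sigma\tau_k\|e^k\|^2. \tag{8}$$

Hence $\sum_k\|e^k\|^2<\infty$, every cluster point of $\{u^k\}$ is a solution, and $\{u^k\}$ converges to a solution.

Let $T=G^{-1}(F+N_\Omega)$, where $N_\Omega$ is the normal cone mapping. Thus $v\in T(y)$ means that $y\in\Omega$ and

$$\langle F(y),u-y\rangle\ge\langle v,u-y\rangle_G,\quad\forall u\in\Omega. \tag{9}$$

If $v\in T(y)$ and $v'\in T(y')$, then

$$\langle v,y'-y\rangle_G\le\langle F(y),y'-y\rangle=\langle F(y'),y'-y\rangle-\tfrac12\|y'-y\|_D^2\le\langle v',y'-y\rangle_G-\tfrac12\|y'-y\|_D^2.$$

Consequently,

$$\langle v'-v,y'-y\rangle_G\ge\tfrac12\|y'-y\|_D^2, \tag{10}$$

$$|\langle F(y),y'-y\rangle|\le\max\{\|v\|_G,\|v'\|_G\}\,\|y'-y\|_G. \tag{11}$$

Since $e^k-F(u^k)\in N_\Omega(\tilde u^k)$, we also have

$$v^k:=G^{-1}(I-M)e^k\in T(\tilde u^k). \tag{12}$$

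The operator $T$ is maximal monotone for $\langle\cdot,\cdot\rangle_G$. Therefore $J=(I+T)^{-1}$ is defined on $\mathbb R^n$, both $J$ and $I-J$ are nonexpansive in the $G$-norm, and the fixed points of $J$ form $\Omega^*$; see [13, Chap. II]. By (12), $(I-J)(\tilde u^k+v^k)=v^k$, so

$$\|u^k-Ju^k\|_G\le2\|v^k\|_G+\|e^k\|_G\le C_0\|e^k\|, \tag{13}$$

where $C_0$ depends only on $M$ and $G$.

### 3.2 A Regularized Flow

A *trajectory* is a solution $z:[0,\infty[\,\to\mathbb R^n$ of $\dot z=Jz-z$. Each initial point determines exactly one. Along a trajectory, put $y=Jz$ and $v=z-y$. These functions are locally Lipschitz, $v\in T(y)$, and $\dot y+\dot v=-v$ almost everywhere. For a given $u^*\in\Omega^*$, we write

$$d=\|z(0)-u^*\|_G,\qquad\delta=\|v(0)\|_G.$$

By (10) and $0\in T(u^*)$,

$$\tfrac{d}{ds}\|z-u^*\|_G^2=-2\langle v,z-u^*\rangle_G\le-\|y-u^*\|_D^2. \tag{14}$$

Applying (10) to difference quotients gives $\langle\dot v,\dot y\rangle_G\ge\frac12\|\dot y\|_D^2$. Hence, almost everywhere,

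$$\tfrac{d}{ds}\|v\|_G^2\le-2\|\dot v\|_G^2-\|\dot y\|_D^2. \tag{15}$$

In particular, $\|y-u^*\|_G\le\|z-u^*\|_G\le d$ and $\|v\|_G\le\delta\le d$ at all times.

For fixed $s>0$, the function $s'\mapsto\langle F(y(s))-Gv(s),y(s')\rangle$ is minimal at $s'=s$, by (9). Its derivative there vanishes whenever it exists. Thus, almost everywhere,

$$X:=-\langle F(y),\dot y\rangle=-\langle v,\dot y\rangle_G=\|\dot y\|_G^2+\langle\dot v,\dot y\rangle_G\ge0. \tag{16}$$

We also have $X=\|v\|_G^2+\frac12\frac{d}{ds}\|v\|_G^2$, and so

$$\int_0^\infty\|v\|_G^2\,ds\le\tfrac12d\delta+\int_0^\infty X\,ds. \tag{17}$$

**Definition 3.1** A solution $u^*$ has *property (E)* if there is a constant $C$ such that every trajectory starting sufficiently close to $u^*$ satisfies

$$\int_0^\infty\|v\|_G^2\,ds\le Cd\delta. \tag{18}$$

### 3.3 Isotropic Subspaces

Let $K=\ker D=\{a:\langle Ma,a\rangle=0\}$. This subspace contains $\ker M$ and every isotropic subspace, and $M^Ta=-Ma$ for $a\in K$. The bilinear form of $M$ is skew-symmetric on $K$. Hence an isotropic plane exists if and only if $\dim K\ge3$ or $K$ is itself an isotropic plane.

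Suppose that $K\ne\ker M$ and that an isotropic plane $V$ lies in $\ker M$. Take $a\in K\setminus\ker M$ and $0\ne b\in V$. Since $Mb=M^Tb=0$, the vectors $a,b$ span an isotropic plane not contained in $\ker M$. Therefore,

$$M\text{ is of type 1}\iff n\ge4,\quad K\ne\ker M,\quad\text{and an isotropic plane exists.} \tag{19}$$

## 4 Four Lemmas

The first lemma shows that the iterates follow any slowly moving curve driven by $T$. It is used for both the upper and the lower estimates.

**Lemma 4.1** *There are constants $C_1,C_2$, depending only on $M$, $G$ and $\gamma$, with the following properties. Let $k\le l$ and $S=s_l-s_k$. Let $z:[0,S]\to\mathbb R^n$ be continuously differentiable, and suppose that for each $s$ there is $y(s)$ with*

$$-\dot z(s)\in T(y(s)),\qquad\|z(s)-y(s)\|_G\le\|\dot z(s)\|_G.$$

*Then*

$$\|u^l-z(S)\|_G^2+\sigma\tau_{\min}\sum_{i=k}^{l-1}\|e^i\|^2\le\|u^k-z(0)\|_G^2+C_1\int_0^S\|\dot z\|_G^2\,ds. \tag{20}$$

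*Moreover, for all $k\le l$,*

$$\|u^l-u^k\|_G\le C_2(l-k)\|e^k\|. \tag{21}$$

*Proof* It suffices to prove (20) for $l=k+1$. Put

$$v=-\dot z,\qquad g=(u^{k+1}-u^k)/\tau_k,\qquad x(s)=u^k+sg,\qquad\bar x=x(\tau_k/2).$$

We use (6) with $u=y(s)$ and (9) with $u=\tilde u^k$. This gives

$$\langle g,\bar x-y\rangle_G+\langle v,\tilde u^k-y\rangle_G\le-\sigma\|e^k\|^2.$$

Therefore,

$$\begin{aligned}\tfrac12\tfrac{d}{ds}\|x-z\|_G^2&=\langle g+v,x-z\rangle_G\\&\le-\sigma\|e^k\|^2+\langle g,x-\bar x\rangle_G+\langle v,x-\tilde u^k\rangle_G+\langle g+v,y-z\rangle_G.\end{aligned}$$

By (7), $\|x-\tilde u^k\|_G\le\|e^k\|_G$ and $\|g\|_G\le2\|e^k\|_G/\tau_{\min}$. By Young's inequality, the last two terms thus sum to at most $\frac\sigma2\|e^k\|^2+\frac{C_1}2\|v\|_G^2$ for a suitable $C_1$. The term $\langle g,x-\bar x\rangle_G$ has integral zero over $[0,\tau_k]$. Integration gives (20).

Now take the trajectory with $z(0)=u^k$. It satisfies the assumptions, and its speed is at most $C_0\|e^k\|$ by (13) and (15). Hence (20) gives

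$$\|u^l-u^k\|_G\le\big(\sqrt{C_1S}+S\big)C_0\|e^k\|.$$

Since $S\le\tau_{\max}(l-k)$, we obtain (21). □

Next, we show that property (E) can fail only along an isotropic plane.

**Lemma 4.2** *Suppose that $u^*\in\Omega^*$ does not have property (E). Then there are positive numbers $\delta_j\to0$ and points $y_j,y_j'\to u^*$ such that $T(y_j)$ and $T(y_j')$ contain vectors of $G$-norm at most $\delta_j$. They can be chosen so that $a_j=y_j-u^*$ and $b_j=y_j'-y_j$ satisfy*

$$\frac{\delta_j}{\|a_j\|_G}\to0,\qquad\frac{\delta_j}{\|b_j\|_G}\to0,\qquad\frac{a_j}{\|a_j\|_G}\to a,\qquad\frac{b_j}{\|b_j\|_G}\to b, \tag{22}$$

*where $a$ and $b$ span an isotropic plane orthogonal to $F(u^*)$.*

*Proof* Let $j\ge4$. Suppose that every trajectory with $d\le1/j$ and $\delta>0$ satisfies $\|v(jd/\delta)\|_G\le(1-1/j)\delta$. The interval $[0,jd/\delta]$ has length at least $j$ and contributes at most $jd\delta$ to the integral in (18). Repeating the argument from its endpoint and summing a geometric series gives (18) with $C=j^2$, contrary to the assumption.

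Hence there is a trajectory, with $d=d_j\le1/j$ and $\delta=\delta_j>0$, such that

$$(1-1/j)\delta_j\le\|v(s)\|_G\le\delta_j\quad\text{on }[0,S_j],\qquad S_j=jd_j/\delta_j\ge j.$$

We omit the index $j$ from $z,y,v$. By (15), $\int_0^{S_j}\|\dot v\|_G^2\,ds\le\delta_j^2/j$. Thus $\|v(s')-v(s)\|_G\le j^{-1/4}\delta_j$ for $s,s'\in[0,S_j]$ with $|s'-s|\le\sqrt j$.

The function $r=\|z-u^*\|_G$ is positive, differentiable and nonincreasing on $[0,S_j]$. By the mean value theorem, there is $\bar s\in[0,S_j/2]$ with

$$0\le-\dot r(\bar s)=\frac{\langle v(\bar s),z(\bar s)-u^*\rangle_G}{r(\bar s)}\le\frac{2d_j}{S_j}=\frac{2\delta_j}{j}.$$

Moreover,

$$z(\bar s+\sqrt j)-z(\bar s)=-\sqrt j\,\big(v(\bar s)+o(\delta_j)\big).$$

The left-hand side has $G$-norm at most $2r(\bar s)$, so $\delta_j/r(\bar s)\to0$.

Set $y_j=y(\bar s)$ and $y_j'=y(\bar s+\sqrt j)$. Since $\|y-z\|_G\le\delta_j$, the first two limits in (22) hold. The other two hold along a subsequence, with

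$$a=\lim\frac{z(\bar s)-u^*}{r(\bar s)},\qquad b=-\lim\frac{v(\bar s)}{\delta_j}.$$

By the choice of $\bar s$, we have $\langle a,b\rangle_G=0$. Hence $a$ and $b$ span a plane.

Apply (11) to the ordered pairs formed from $u^*,y_j,y_j'$. This gives

$$\langle Ma_j,a_j\rangle\le2\delta_j\|a_j\|_G,\qquad\langle Mb_j,b_j\rangle\le2\delta_j\|b_j\|_G,$$

and

$$|\langle Ma_j,b_j\rangle|=\big|\langle F(y_j),b_j\rangle-\langle F(u^*),a_j+b_j\rangle+\langle F(u^*),a_j\rangle\big|\le2\delta_j\big(\|a_j\|_G+\|b_j\|_G\big).$$

By (22), $a,b\in K$ and $\langle Ma,b\rangle=0$. Thus the plane is isotropic. Finally, (11) gives $|\langle F(u^*),a_j\rangle|\le\delta_j\|a_j\|_G$ and $|\langle F(y_j),b_j\rangle|\le\delta_j\|b_j\|_G$. In the limit, $F(u^*)$ is orthogonal to $a$ and $b$. □

In two situations, property (E) holds even when such planes exist. Here $\dim\Omega$ is the dimension of the affine hull of $\Omega$.

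**Lemma 4.3** *Every solution has property (E) if (a) $K=\ker M$, or (b) $\dim\Omega\le3$.*

*Proof* (a) Both $M$ and $M^T$ vanish on $K$. Hence $|\langle Mx,x'\rangle|\le C\|x\|_D\|x'\|_D$ for some $C$ and all $x,x'$. By (14) and (15),

$$\int_0^\infty\|y-u^*\|_D^2\,ds\le d^2,\qquad\int_0^\infty\|\dot y\|_D^2\,ds\le\delta^2.$$

By (1) and (11), $0\le\langle F(u^*),y-u^*\rangle\le d\delta$. The Cauchy–Schwarz inequality now gives, for every $S$,

$$\int_0^SX\,ds=\langle F(u^*),y(0)-y(S)\rangle-\int_0^S\langle M(y-u^*),\dot y\rangle\,ds\le(1+C)d\delta.$$

Property (E) follows from (17).

(b) Suppose that $u^*$ does not have property (E), and let $V$ be the plane of Lemma 4.2. It lies in the linear span $L$ of $\Omega-u^*$. If $L=V$, then $X=0$ along every trajectory, and (17) gives a contradiction. Hence $L=V\oplus\mathbb Rw$ for some $w$.

For $u=u^*+x+\eta w$ with $x\in V$, put $\xi=\langle F(u^*)+Mx,w\rangle$. This defines an affine map $\zeta(u)=(\xi,\eta)$ from $u^*+L$ to $\mathbb R^2$. Let $\mu=\langle Mw,w\rangle\ge0$. Recall that $V$ is isotropic, $F(u^*)\perp V$ and $M^T=-M$ on $V$. Expanding the inner product, we obtain

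$$\langle F(u),u'-u\rangle=\xi\eta'-\eta\xi'+\mu\eta(\eta'-\eta),\qquad\text{where }\zeta(u')=(\xi',\eta'). \tag{23}$$

*Step 1: the origin is not an interior point of $\zeta(\Omega)$.* Otherwise, there are four points of $\Omega$ with images $(\pm\kappa,0)$ and $(0,\pm\kappa)$, for some $\kappa>0$. Let $v\in T(y)$, $\|y-u^*\|_G\le1$ and $\zeta(y)=(\xi,\eta)$. Inserting the four points in (9) and using (23), we get

$$\kappa|\eta|\le C\|v\|_G,\qquad\kappa|\xi+\mu\eta|\le C\|v\|_G,$$

with $C$ independent of $y$ and $v$. Thus $\zeta(u^*)=0$, while $\zeta(y_j)$ and $\zeta(y_j')$ are $O(\delta_j)$. By (22), the linear part of $\zeta$ vanishes on $V$. Then $\zeta(\Omega)$ lies in a line and has no interior point, a contradiction.

Since $\zeta(\Omega)$ is convex, it therefore lies in a closed half-plane whose boundary passes through the origin.

*Step 2: an interval on which $\eta\ne0$ contributes at most $20d\delta$ to $\int X$.* Take any trajectory with $\delta>0$, and write $\zeta(y(s))=(\xi(s),\eta(s))$. By (23),

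$$X=\eta\dot\xi-\xi\dot\eta-\mu\eta\dot\eta.$$

Where $\eta\ne0$, define

$$h=\xi/\eta-\mu\ln|\eta|.$$

Then $X=\eta^2\dot h$. By (16), $h$ is nondecreasing on each interval where it is defined.

By (10), $\mu\eta^2=\frac12\|y-u^*\|_D^2\le d\delta$. Let primes denote values at a second time. By (11) and (23), $|\xi\eta'-\eta\xi'|\le4d\delta$. Since $\big|\eta\eta'\ln|\eta/\eta'|\big|\le\max\{\eta^2,\eta'^2\}$, it follows that

$$|\eta\eta'|\,|h-h'|\le B:=5d\delta. \tag{24}$$

Let $\mathcal I$ be a compact interval on which $\eta\ne0$. Let $\eta_0,h_0$ be the values at a point of $\mathcal I$ where $|\eta|$ is largest. By (24),

$$\eta^2\le\min\Big\{\eta_0^2,\frac{B^2}{\eta_0^2(h-h_0)^2}\Big\}\quad\text{on }\mathcal I.$$

The function $h$ is Lipschitz and nondecreasing on $\mathcal I$. A change of variable gives

$$\int_{\mathcal I}X\,ds\le\int_{-\infty}^{\infty}\min\Big\{\eta_0^2,\frac{B^2}{\eta_0^2\lambda^2}\Big\}\,d\lambda=4B=20d\delta.$$

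The bound extends to noncompact intervals by monotone convergence.

*Step 3: at most three intervals contribute.* Let $s^*\in[0,\infty]$ be the first time at which $\zeta(y)=0$. If $s^*$ is finite, then $y(s^*)\in\Omega^*$ by (23). The convex set $T(y(s^*))$ then contains both $0$ and $v(s^*)$. By uniqueness of trajectories,

$$z(s)=y(s^*)+\exp(s^*-s)\,v(s^*)\quad\text{for }s\ge s^*.$$

Thus $y$ is constant and $X=0$ after time $s^*$. Also, $\dot\eta=0$ almost everywhere on $\{\eta=0\}$, so $X=0$ almost everywhere on that set.

It remains to count the components of $\{s\in\,]0,s^*[\,:\eta(s)\ne0\}$. Call a component *inner* if both its endpoints lie in $]0,s^*[$. At most two components are not inner.

By Step 1, the point $(\xi,\eta)$ has a continuous polar angle $\theta$ on $[0,s^*[$, with values in a closed interval $\Theta$ of length $\pi$. At the endpoints of an inner component, $\eta=0$ and $\xi\ne0$. Hence $|h|\to\infty$ and $h/\cot\theta\to1$ as either endpoint is approached. Since $h$ is nondecreasing, $\cot\theta$ tends to $-\infty$ at the left endpoint and to $+\infty$ at the right endpoint. Thus $\theta$ passes from $(i+1)\pi$ to $i\pi$ for some integer $i$, and $\Theta=[i\pi,(i+1)\pi]$.

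Between two inner components, $\theta$ would have to return from $i\pi$ to $(i+1)\pi$. This would produce an inner component traversed in the opposite direction, which we have just excluded. Hence there is at most one inner component.

We conclude that $\int_0^\infty X\,ds\le60d\delta$ for every trajectory. By (17), $u^*$ has property (E), a contradiction. □

For the last lemma, fix $M,q,G,\gamma,u^0$ and the algorithm, and let the feasible set vary. Let $\mathcal K$ be the complete metric space of nonempty compact convex subsets of $\mathbb R^n$, with the Hausdorff distance. Problem (1) is solvable for each $\Omega\in\mathcal K$; see [1].

Projections depend continuously on the point and the set. Hence $u^{k+1}$ is continuous in $(u^k,\Omega)$ wherever $e^k\ne0$, and (7) gives continuity where $e^k=0$. Thus each $u^k$, and each $m_t=m_t(\Omega)$, is a continuous function on $\mathcal K$.

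We use two subsets of $\mathcal K$.

- $\Omega\in\mathcal C_1$ if there are a solution $c$, an isotropic plane $V$ and a vector $a\in V$ such that $F(c)\perp V$ and the vectors $F(c),Ma$ are linearly independent.
- $\Omega\in\mathcal C_2$ if there are a solution $c$ and an isotropic line $V$ such that $F(c)\ne0$ and $F(c)\perp V$.

**Lemma 4.4** *Let $p\in\{1,2\}$, $\Omega\in\mathcal C_p$ and $\epsilon>0$. There is $\kappa>0$ such that, for every sufficiently large $t$, some $\Omega'\in\mathcal C_p$ within distance $\epsilon$ of $\Omega$ satisfies $m_t(\Omega')\ge\kappa t^{-p}$.*

*Proof* We attach a small flat face to the set, so that the iterates converge to a point of this face. We then tilt the face slightly.

*Step 1: the face.* Put $f=F(c)$ and $\Omega_+=\Omega+\epsilon f/\|f\|$. By (1), $\langle f,u-c\rangle\ge\epsilon\|f\|$ for $u\in\Omega_+$. By compactness, there is $\epsilon_0\in\,]0,\epsilon[$ such that

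$$\langle f',u-z\rangle>0\quad\text{whenever }u\in\Omega_+,\ \|z-c\|<\epsilon_0,\ \|f'-f\|<\epsilon_0. \tag{25}$$

Let $\Delta_0=\{z\in c+V:\|z-c\|_G\le r\}$. Since $V$ is isotropic, $F(z)\perp V$ on $\Delta_0$. Choose $r>0$ so small that $\|z-c\|<\epsilon_0$, $\|F(z)-f\|<\epsilon_0$ and $F(z)\ne0$ on $\Delta_0$. If $p=1$, we also require $F(z)$ and $Ma$ to be independent there.

For the set $\Omega_0=\operatorname{conv}(\Omega_+\cup\Delta_0)$, the iterates converge to a solution $\bar u$. It satisfies

$$\langle f,\bar u-c\rangle\le\langle F(\bar u),\bar u-c\rangle\le0.$$

The function $\langle f,\cdot-c\rangle$ is positive on $\Omega_+$ and zero on $\Delta_0$. Hence $\bar u\in\Delta_0$.

*Step 2: the tilt.* We choose a point $c'\in\Delta_0$ with $\rho:=\|\bar u-c'\|_G>0$, and vectors $b,w$, as follows.

If $p=1$, take $c'=c$ when $\bar u\ne c$. Otherwise take any $c'\in\Delta_0$ at $G$-distance $r/2$ from $c$. In both cases, the $G$-disc in $c+V$ with center $c'$ and radius $\rho$ lies in $\Delta_0$. Normalize $a$ and complete it to a $G$-orthonormal basis $a,b$ of $V$. By independence, there is $w$ with

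$$\langle F(c'),w\rangle=0,\qquad\langle Ma,w\rangle=1.$$

If $p=2$, let $c'$ be an endpoint of the segment $\Delta_0$ different from $\bar u$. Put $b=(\bar u-c')/\rho$, and choose $w$ with $\langle F(c'),w\rangle=1$.

Adding a vector of $V$ to $w$ preserves these conditions. We may thus assume that $w$ is $G$-orthogonal to $V$. For small $\omega>0$, let

$$b_\omega=\big(1-\omega^2\|w\|_G^2\big)^{1/2}\,b+\omega w.$$

Then $\|b_\omega\|_G=1$. Since $Db=0$, we have $\langle Mb_\omega,b_\omega\rangle=\mu\omega^2$, where $\mu=\langle Mw,w\rangle\ge0$.

Write the points of $\Delta_0$ as $c'+x_1a+x_2b$ if $p=1$, and as $c'+xb$ if $p=2$. Replacing $b$ by $b_\omega$ gives a set $\Delta_\omega$. Put

$$\Omega_\omega=\operatorname{conv}(\Omega_+\cup\Delta_\omega).$$

For small $\omega$, this set is within distance $\epsilon$ of $\Omega$, and it tends to $\Omega_0$ as $\omega\to0$. The function $\langle F(c'),\cdot-c'\rangle$ is nonnegative on $\Delta_\omega$, and it is positive on $\Omega_+$ by (25). Hence $c'$ is a solution for $\Omega_\omega$, and $\Omega_\omega\in\mathcal C_p$ with the same $V$.

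We next define a curve $z$ whose initial coordinates are those of $\bar u$. If $p=1$, let $z=c'+x_1a+x_2b_\omega$, where

$$\dot x_1=-\langle F(z),a\rangle=\omega x_2,\qquad\dot x_2=-\langle F(z),b_\omega\rangle=-\omega x_1-\mu\omega^2x_2. \tag{26}$$

If $p=2$, let $z=c'+xb_\omega$, where

$$\dot x=-\langle F(z),b_\omega\rangle=-\omega-\mu\omega^2x, \tag{27}$$

and follow the curve only while $x\ge0$.

In both cases $\|z-c'\|_G$ is nonincreasing. Thus $z$ stays in $\Delta_\omega$, and $\dot z=O(\omega)$ uniformly in time. By construction, $f'=F(z)+G\dot z$ is orthogonal to $\Delta_\omega-z$. For small $\omega$, (25) applies to $z$ and $f'$. Therefore $\langle f',u-z\rangle\ge0$ for all $u\in\Omega_\omega$. This means that $-\dot z\in T(z)$ for the set $\Omega_\omega$.

*Step 3: the residual.* Fix $k_0$ such that the iterate of index $k_0$ for $\Omega_0$ is at $G$-distance less than $\rho/10$ from $\bar u$. From now on, $u^k,e^k,s_k$ refer to $\Omega_\omega$. By continuity, $\|u^{k_0}-z(0)\|_G<\rho/10$ for small $\omega$. With $z^l=z(s_l-s_{k_0})$ for $l\ge k_0$, Lemma 4.1 gives

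$$\|u^l-z^l\|_G^2\le\frac{\rho^2}{100}+C_1\int_0^{s_l-s_{k_0}}\|\dot z\|_G^2\,ds. \tag{28}$$

For large $t$, we will choose $\omega$ and find, for each $k\le t$, indices $l>i\ge\max\{k,k_0\}$ such that

1. $\|z^l-z^i\|_G\ge\rho/2$;
2. the right-hand side of (28) is at most $\rho^2/64$, for $l$ and hence also for $i$;
3. $l-k=O(t^{p/2})$, uniformly in $k$.

These properties and (21) give

$$\rho/4\le\|u^l-u^i\|_G\le2C_2(l-k)\|e^k\|,$$

which proves the lemma with $\Omega'=\Omega_\omega$.

If $p=1$, take $\omega=\beta/\sqrt t$. When $\mu\omega\le1$, (26) gives

$$\|\dot z\|_G\le2\omega\rho,\qquad\|z(s)-c'\|_G\ge\rho\exp(-\mu\omega^2s),$$

and the polar angle of $(x_1,x_2)$ decreases at a rate between $\omega/2$ and $2\omega$. Fix $\beta>0$, independently of $t$, so small that property 2 and the bound $\|z^l-c'\|_G\ge\rho/2$ hold for $k_0\le l\le2t$.

Put $i=\max\{k,k_0\}$. Let $l$ be the first later index at which the angle has decreased by at least $\pi/2$. Then

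$$l-i\le\lceil\pi/(\omega\tau_{\min})\rceil=O(\sqrt t),$$

so property 3 holds and $l\le2t$ for large $t$. For large $t$, the decrease of the angle is also at most $\pi$. Hence $\langle z^l-c',z^i-c'\rangle_G\le0$, which gives property 1.

If $p=2$, take $\omega=\rho/(8\tau_{\max}t)$ and $i=t$. For large $t$, (27) gives $\omega\le-\dot x\le2\omega$. Thus $x$ decreases by at most $\rho/(4t)$ per iteration, and $x\ge3\rho/4$ at index $i$. Let $l$ be the first index with $x\le\rho/4$. It is reached before the curve ends, and

$$l\le k_0+1+\rho/(\omega\tau_{\min})=O(t).$$

The integral in (28) is at most $2\omega\rho$, which tends to zero. All three properties follow. □

## 5 Estimates on the Asymptotic Rate

### 5.1 Upper Estimates

**Theorem 5.1** *Let $\{u^k\}$ be generated by Algorithm-I or Algorithm-II, and let $u^*$ be its limit. Suppose that one of the following holds:*

*(a) $\ker(M+M^T)=\ker M$;*

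*(b) $\dim\Omega\le3$;*

*(c) no isotropic plane is orthogonal to $F(u^*)$.*

*Then*

$$\sum_{k\ge t}\|e^k\|^2=o(1/t)\qquad\text{and}\qquad m_t=o(1/t^2).$$

*Proof* By Lemmas 4.2 and 4.3, $u^*$ has property (E). Put $R_k=\sum_{i\ge k}\|e^i\|^2$. We may assume that all $R_k$ are positive. Apply (20) to the trajectory starting at $u^k$, and let $l\to\infty$. By (18) and (13), for large $k$,

$$R_k\le\epsilon_k\|e^k\|,\qquad\epsilon_k:=C\|u^k-u^*\|_G\to0,$$

where $C$ is independent of $k$. Therefore,

$$\frac1{R_{k+1}}-\frac1{R_k}=\frac{\|e^k\|^2}{R_kR_{k+1}}\ge\frac{\|e^k\|^2}{R_k^2}\ge\frac1{\epsilon_k^2}\to\infty.$$

Hence $R_t=o(1/t)$. The second assertion follows from $m_t\le2R_{\lceil t/2\rceil}/t$. □

### 5.2 Lower Estimates

Let $\{\varphi_t\}$ be any positive sequence tending to zero, however slowly. We consider the property

$$m_t>\varphi_t\,t^{-p}\quad\text{for all }t\text{ in a set of upper density one.} \tag{29}$$

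Here a set $A$ of positive integers has upper density one if $\limsup_{t\to\infty}|A\cap[1,t]|/t=1$.

**Theorem 5.2** *Fix $M,q,G,\gamma,u^0$, the sequence $\{\varphi_t\}$ and $p\in\{1,2\}$. Suppose that $\mathcal C_p$ is nonempty. Then there is a dense $G_\delta$ subset of its closure $\overline{\mathcal C_p}$ on which both algorithms satisfy (29).*

*Proof* Consider one algorithm. For an integer $N\ge2$, let $\mathcal U_N$ consist of all $\Omega\in\mathcal K$ for which there is an integer $t_0\ge N$ with

$$t^pm_t(\Omega)>\varphi_t\quad\text{for }t_0\le t\le Nt_0.$$

This set is open, because each $m_t$ is continuous.

Let $\Omega\in\mathcal C_p$ and $\epsilon>0$. For large $t_0$, Lemma 4.4 gives $\Omega'\in\mathcal C_p$ within distance $\epsilon$ of $\Omega$ such that $m_{Nt_0}(\Omega')\ge\kappa(Nt_0)^{-p}$. Since $m_t$ is nonincreasing in $t$,

$$t^pm_t(\Omega')\ge\kappa N^{-p}\quad\text{for }t_0\le t\le Nt_0.$$

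The constant $\kappa$ does not depend on $t_0$, and $\varphi_t\to0$. Hence $\Omega'\in\mathcal U_N$ when $t_0$ is large.

Thus $\mathcal U_N\cap\overline{\mathcal C_p}$ is open and dense in the complete space $\overline{\mathcal C_p}$. By Baire's theorem, the intersection of these sets over all $N$ and both algorithms is a dense $G_\delta$ set. Each of its members satisfies (29). □

For skew-symmetric matrices of rank at least four, slow convergence is typical.

**Corollary 5.1** *Let $M$ be skew-symmetric of rank at least four, and fix any $q,G,\gamma,u^0$ and $\{\varphi_t\}$. Let $\mathcal O$ be the open set of all $\Omega\in\mathcal K$ containing no zero of $F$. Then (29) holds with $p=1$, for both algorithms, on a dense $G_\delta$ subset of $\mathcal O$. In particular, it holds for some smooth and strictly convex body.*

*Proof* Let $c$ be a solution for $\Omega\in\mathcal O$, and let $H=F(c)^\perp$. The bilinear form of $M$ has rank at least two on the hyperplane $H$. Hence there is $a\in H$ with $Ma\notin\mathbb RF(c)$. The subspace $H\cap(Ma)^\perp$ contains $a$ and has dimension $n-2\ge2$. Any plane in it containing $a$ is isotropic. Thus $\mathcal O\subset\mathcal C_1$, and Theorem 5.2 applies.

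The last assertion follows because the smooth and strictly convex bodies form a residual subset of $\mathcal K$; see [15, Sect. 2.7]. □

### 5.3 The Sharp Rate for Each Matrix

**Theorem 5.3** *Let $M+M^T$ be positive semi-definite, let $G$ be symmetric positive definite, and let $\gamma\in\,]0,2[$. The following statements hold for Algorithm-I and Algorithm-II.*

*(a) If $M$ is of type $\infty$, then $\|e^k\|$ tends to zero R-linearly, for every solvable problem (1) and every $u^0$.*

*(b) If $M$ is of type $p\in\{1,2\}$, then $m_t=o(t^{-p})$ for every solvable problem (1) and every $u^0$.*

*(c) If $M$ is of type $p\in\{1,2\}$, then there is a vector $q$ with the following property. For every $u^0$ and every positive sequence $\varphi_t\to0$, some compact convex set $\Omega$ satisfies (29).*

*Proof* (a) This is the usual error bound argument. If $D$ is positive definite, then (10) and (12) give $\|\tilde u^k-u^*\|=O(\|e^k\|)$. Otherwise $n=1$ and $M=0$. In that case $|e^k|=\operatorname{dist}(u^k,\Omega^*)$ if $q=0$. If $q\ne0$, then $e^k=u^k-u^*$ as soon as $|u^k-u^*|\le|q|$.

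In all cases, $\operatorname{dist}(u^k,\Omega^*)=O(\|e^k\|)$. By (8), the $G$-distance to $\Omega^*$ eventually decreases geometrically. Applying (8) again gives the assertion for $\|e^k\|$.

(b) For $p=1$, this is Corollary 5.1 of [5]. For $p=2$, (19) shows that $n\le3$, or $K=\ker M$, or there is no isotropic plane. Theorem 5.1 applies in each case.

(c) By Theorem 5.2, it suffices to choose $q$ so that the singleton $\{0\}$ belongs to $\mathcal C_p$.

If $p=2$, then $n\ge2$ and $K$ contains a line $V$, which is isotropic. Take any nonzero $q\perp V$.

If $p=1$, take an isotropic plane $V$ and $a\in V$ with $Ma\ne0$. Since $\dim V^\perp=n-2\ge2$, there is $q\in V^\perp$ linearly independent of $Ma$. □

*Remark 5.1* In dimension three, the improved rate cannot be uniform in $\Omega$, even for a fixed matrix. Let $M$ be a nonzero skew-symmetric $3\times3$ matrix, and let $q=0$. By Sect. 3.3, some isotropic plane has a $G$-orthonormal basis $a,b$ with $Ma\ne0$. Define $w$ and $b_\omega$ as in the case $p=1$ of Lemma 4.4, with $c'=0$. Take $\Omega=\operatorname{span}\{a,b_\omega\}$ and $u^0=a$.

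The curve (26) starting at $a$ satisfies $-\dot z\in T(z)$. Step 3 of that proof, with $\rho=1$, $k_0=0$ and $\omega=\beta/\sqrt t$, gives $m_t\ge\kappa/t$ for large $t$. Thus the worst case at a prescribed iteration has order $1/t$, although each fixed problem has the rate $o(1/t^2)$.

*Remark 5.2* The algorithms enter the proofs only through the bounds (5), inequality (6) and the continuity of one iteration. The results therefore also hold for the extragradient method [16] with a constant step $\lambda>0$ such that $\lambda\|M\|_2<1$. Indeed, after replacing $F$ by $\lambda F$, its standard one-step estimate gives (6) with $G=I$, $\tau_k=1$ and $\sigma=(1-\lambda^2\|M\|_2^2)/2$.

## 6 Conclusions

For the two projection methods of [5], we have determined the best asymptotic estimate of the smallest squared residual that is valid for all solvable problems with a given matrix. The estimate $o(1/t)$ cannot be improved for matrices of type 1, which exist exactly when $n\ge4$. For all other matrices it improves to $o(1/t^2)$. That rate is also sharp, unless $n=1$ or $M+M^T$ is positive definite, in which case convergence is linear.

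The lower bounds are proved on a set of iterations of upper density one, and we do not claim them at every iteration. The feasible sets come from a category argument and may depend on the starting point and the parameters. Our results do not determine the sharp rates for structured feasible sets, such as semialgebraic sets or Cartesian products.
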